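\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\hI{\widehat I}
\def\hH{\widehat H}
\def\Pr{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Var{{\rm Var}}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cP{\mathcal P}
\def\ind{\mathbb I}
\def\tO{\widetilde O}
\def\eps{\varepsilon}

\title{Sharp Bias Rates for the Fixed $k$-Nearest Neighbor\\ Mutual Information Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimator of Kraskov, St\"ogbauer and Grassberger (KSG) is the standard tool for estimating mutual information from $N$ samples of a continuous distribution. Gao, Oh and Viswanath bounded the bias of a truncated version by $\tO(N^{-1/d})$ in joint dimension $d$. We show that the first-order bias of the original estimator cancels, both in the interior and at the boundary of a product support. For positive $\alpha$-H\"older densities, $\alpha\le1$, the bias is $O(N^{-2\alpha/d})$, so the parametric rate holds up to dimension $4\alpha$. More generally, the worst-case $\ell_2$ error is of exact order $N^{-1/2}+N^{-2\alpha/d}+N^{-\gamma}\log N$, where one exponent $\gamma$ accounts for the tails, zeros and jumps of the density. We deduce that KSG has a strictly smaller order of bias than the combination of three Kozachenko--Leonenko entropy estimators. We also compute the leading constant of the bias, and we give a higher-order expansion from which an extrapolated KSG estimator attains the parametric rate in every dimension.
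\end{abstract}

\section{Introduction}

The mutual information of two random vectors $X$ and $Y$, of dimensions $d_x$ and $d_y$, is $I(X;Y)=H(X)+H(Y)-H(X,Y)$. One can estimate it by applying the $k$-nearest neighbor ($k$-NN) entropy estimator of Kozachenko and Leonenko \cite{KL} to each term, which gives the 3KL estimator. Kraskov, St\"ogbauer and Grassberger \cite{KSG} proposed to use the same radius in all three terms, in the hope that the three errors would cancel. Their estimator performs well and is very widely used.

The known convergence rates do not show this cancellation. Write $d=d_x+d_y$. Gao, Oh and Viswanath \cite{GOV} proved that KSG is consistent, and that a truncated version has bias $\tO(N^{-1/d})$ and variance $\tO(1/N)$ for piecewise smooth densities bounded away from zero. Here $\tO$ hides logarithmic factors. Zhao and Lai \cite{ZL} treated densities that are twice differentiable everywhere and may approach zero. For the untruncated estimator they obtained the bias bound
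\begin{equation}\label{eq:ZL}
O\big(N^{-2/(d+2)}\log N+N^{-\min(d_x,d_y)/d}\big).
\end{equation}
Both analyses bound the three entropy errors separately. Neither gives the parametric rate when $d>2$, and neither goes beyond $N^{-1/d}$ when one variable is a scalar. Jiao, Gao and Han \cite{JGH} suspected that the bound of \cite{GOV} is not tight. In this paper we determine the true rate.

\bigskip\noindent
{\bf Main results.} Our results concern the original, untruncated estimator with fixed $k$.
\begin{itemize}
\item The bias is $O(N^{-2\alpha/d}+N^{-\gamma}\log N)$ and the variance is $O(1/N)$ (Theorems~\ref{thm:bias} and~\ref{thm:var}). Here $\alpha\le1$ is a local H\"older exponent and $\gamma$ measures how much mass lies where the density is irregular. The resulting bound on the $\ell_2$ error is attained for every $(\alpha,\gamma,d)$, logarithm included (Theorem~\ref{thm:lower}).
\item For Lipschitz positive densities on a cube, the bias of KSG is $O(N^{-2/d})$, while that of 3KL is always of order $N^{-1/d}$ (Theorem~\ref{thm:3KL}). Over the whole class of \cite{GOV}, which allows jumps inside the product of the marginal supports, the worst-case order for KSG is exactly $N^{-1/d}$ (Theorem~\ref{thm:GOV}).
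\item We identify the constant in front of $N^{-2/d}$ on $\R^d$, in closed form for Gaussians (Theorem~\ref{thm:const}). On the cube we expand the bias to higher order, and so obtain a $\sqrt N$-consistent combination of KSG estimates in every dimension (Theorem~\ref{thm:exp}).
\end{itemize}

\subsection{KSG Estimator and Convergence Rate}

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, be i.i.d.\ copies of $Z=(X,Y)$, with law $P$. The variables $X$ and $Y$ take values in finite-dimensional normed spaces, and $\|(x,y)\|=\max(\|x\|,\|y\|)$. Let $\rho_i$ be the distance from $Z_i$ to its $k$-th nearest neighbor. Put $n_{x,i}=\#\{j\ne i:\|X_j-X_i\|<\rho_i\}$, and define $n_{y,i}$ likewise. With $\psi$ the digamma function, the KSG estimator is
\begin{equation}\label{eq:KSG}
\hI_N=\frac1N\sum_{i=1}^N\xi_i,\qquad \xi_i=\psi(k)+\psi(N)-\psi(n_{x,i}+1)-\psi(n_{y,i}+1).
\end{equation}
The inequality in the counts is strict, as in \cite{KSG}. We abbreviate $I=I(X;Y)$.

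\bigskip\noindent
{\bf Main result.} The simplest case of our bounds is the following.

\begin{theorem}\label{thm:short}
Let $Z$ have a density on the product of two convex bodies that is bounded away from zero and $\alpha$-H\"older there, $0<\alpha\le1$. For every fixed $k\ge1$, the bias of $\hI_N$ is $O(N^{-2\alpha/d})$ and its variance is $O(1/N)$.
\end{theorem}

For $\alpha=1$ this is the square of the bias bound of \cite{GOV}, under weaker smoothness. The $\ell_2$ error is $O(N^{-1/2})$ as soon as $\alpha\ge d/4$. The proof has two main ideas.
\begin{enumerate}
\item We do not split the estimator into three entropies. An exact formula expresses its mean through local averages of the likelihood ratio $dP/d(P_X\times P_Y)$. This ratio does not jump at the boundary of a product support.
\item The first-order bias is an integral over pairs of points of a function that is antisymmetric in the pair. Exchanging the two points turns it into a product of two small increments, and this doubles the exponent.
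\end{enumerate}

\subsection{Outline of this paper}

Section~\ref{sec:rate} states the upper and lower bounds and compares them with earlier ones. Section~\ref{sec:cancel} treats 3KL, the leading constant and extrapolation. Section~\ref{sec:related} discusses related work. The proofs are in Sections~\ref{sec:pbias} to~\ref{sec:pexp}.

\section{Convergence Rate of the KSG Estimator}\label{sec:rate}

\subsection{Upper Bounds}

Let $\mu_X$ and $\mu_Y$ be reference measures with supports $\cX$ and $\cY$. Put $S=\cX\times\cY$ and $\mu=\mu_X\times\mu_Y$. We assume that $P$ has a density $f$ with respect to $\mu$, and we fix versions of $f$ and of the marginal densities $f_X,f_Y$. Balls $B(z,r)$ are open.

\begin{assumption}\label{as:geo}
There are constants $d_x\ge1$ and $A_0$, and a possibly empty closed set $\partial\cX$ with distance function $\delta(x)$, such that for all $x,x'\in\cX$ and $0<r\le s\le1$:
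\begin{itemize}
\item[$(a)$] $A_0^{-1}r^{d_x}\le\mu_X(B(x,r))\le A_0r^{d_x}$;
\item[$(b)$] $\mu_X(B(x',r))\le(1+A_0r)\,\mu_X(B(x,r))$ if $\|x-x'\|\le r\le\delta(x)$;
\item[$(c)$] $\mu_X\{x''\in B(x,s):\delta(x'')\le r\}\le A_0\,r s^{d_x-1}$;
\item[$(d)$] for $\mu_X$-almost every center, all spheres are $\mu_X$-null.
\end{itemize}
The same holds for $\mu_Y$ with a constant $d_y\ge1$.
\end{assumption}

The basic example is Lebesgue measure on a convex body, or on a product of bounded or unbounded intervals, with $\partial\cX$ the usual boundary. In particular $\cX=\R^{d_x}$ is allowed, and then $\delta=\infty$. For the Euclidean norm, $(a)$--$(c)$ also hold for the volume measure of a smooth compact submanifold without boundary. In that case $d_x$ is the intrinsic dimension, and $(d)$ is an extra condition that excludes ties.

Fix $\alpha\in(0,1]$. The \emph{regularity radius} $\sigma(z)$ of $z\in S$ is the largest $r\in[0,1]$ such that each $g\in\{f,f_X,f_Y\}$, viewed as a function on $S$, is positive on $S\cap B(z,r)$ and satisfies
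\begin{equation}\label{eq:sigma}
|\log g(z')-\log g(z'')|\le\big(\|z'-z''\|/r\big)^\alpha\qquad\text{for all }z',z''\in S\cap B(z,r).
\end{equation}
Let $m(z)=P(B(z,\sigma(z)))$. Thus $Nm(z)$ is the expected number of samples in the ball around $z$ on which the densities are regular.

\begin{assumption}\label{as:tail}
There are $\gamma>0$ and $A<\infty$ such that $\Pr(m(Z)\le u)\le Au^\gamma$ for all $u>0$.
\end{assumption}

For given reference measures satisfying Assumption~\ref{as:geo}, let $\cP(\alpha,\gamma,A)$ be the class of laws satisfying Assumption~\ref{as:tail}. Its densities need not be bounded above or below, continuous, or compactly supported. In the next two theorems $k\ge1$ is arbitrary, $N\ge k+2$, and $C$ depends only on $k,\alpha,\gamma,A$ and the two spaces with their reference measures.

\begin{theorem}\label{thm:bias}
For every $P\in\cP(\alpha,\gamma,A)$ the mutual information is finite, and
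\[
|\E\hI_N-I|\le C\big(N^{-2\alpha/d}+N^{-\gamma}\log N\big).
\]
\end{theorem}

\begin{theorem}\label{thm:var}
For every $P\in\cP(\alpha,\gamma,A)$ we have $\Var[\hI_N]\le C/N$.
\end{theorem}

The formula printed in \cite{GOV} has non-strict counts and $\log N$ in place of $\psi(N)$. For that variant, Theorem~\ref{thm:bias} holds with the additional term $N^{-\min(d_x,d_y)/d}$; see the end of Section~\ref{sec:pR}.

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\cX,\cY$ be unit cubes with Lebesgue measure and the maximum norm. Fix $k$, $\alpha$, $\gamma$ and a sufficiently large $A$. Then, as $N\to\infty$,
\[
\sup_{P\in\cP(\alpha,\gamma,A)}\big(\E(\hI_N-I)^2\big)^{1/2}\asymp N^{-1/2}+N^{-2\alpha/d}+N^{-\gamma}\log N .
\]
If $(d,\alpha,\gamma)\ne(2,1,1)$, then also $\sup_{P}|\E\hI_N-I|\asymp N^{-2\alpha/d}+N^{-\gamma}\log N$.
\end{theorem}

This is the exact worst-case rate of the KSG estimator. It is not a minimax bound over all estimators.

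\subsection{Comparing the Bounds}\label{sec:compare}

{\bf Positive densities on a product.} Suppose $\cX,\cY$ are compact and $f$ is $\alpha$-H\"older and bounded away from zero on $S$. Then so are $f_X$ and $f_Y$. Hence $m$ is bounded below and Assumption~\ref{as:tail} holds for every $\gamma$. This proves Theorem~\ref{thm:short}.

\medskip\noindent
{\bf Gaussians.} Take $S=\R^d$ and $\alpha=1$. The log-densities have gradients of size $O(1+\|z\|)$, so $\sigma\ge c(1+\|z\|)^{-1}$ and $m\ge cf(z)(1+\|z\|)^{-d}$. Thus $\E\,m(Z)^{-\gamma}<\infty$ for all $\gamma<1$, and Markov's inequality gives Assumption~\ref{as:tail}. The bias is $O(N^{-2/d})$ for $d\ge3$, and $O(N^{-1+\eps})$ for every $\eps>0$ when $d=2$. In every dimension this is polynomially smaller than \eqref{eq:ZL}.

\medskip\noindent
{\bf The class of Zhao and Lai.} In \cite{ZL}, $S=\R^d$ and each $g\in\{f,f_X,f_Y\}$ is bounded, has bounded Hessian, and satisfies $\int ge^{-bg}\le C/b$ for all $b>0$. The last condition gives $\Pr(g(Z)\le t)\le Ct$. A nonnegative function with bounded Hessian satisfies $|\nabla g|\le C\sqrt g$. So with $\alpha=1$ and $g_*=\min(f,f_X,f_Y)$ we get $\sigma\ge c\sqrt{g_*}$ and $m\ge cg_*^{1+d/2}$, whence $\gamma=2/(d+2)$. Theorem~\ref{thm:bias} therefore removes the second term of \eqref{eq:ZL}, which is the dominant one when $d\ge3$ and one variable is a scalar. It also removes their conditions that $k>1$ and that the conditional densities are bounded.

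\medskip\noindent
{\bf The class of Gao, Oh and Viswanath.} The rate assumptions of \cite{GOV} force the support to be bounded and the densities to be bounded above and below on their supports \cite{ZL}. Their condition on the singular set is used in \cite{GOV} through the volume of its neighborhoods, and we state it in that form.

\begin{theorem}\label{thm:GOV}
Let $f$ be a Lebesgue density on $\R^d$ with bounded support, and use the maximum norm. Suppose that each of $f,f_X,f_Y$ takes values in $\{0\}\cup[1/A,A]$, and is $C^2$ with bounded Hessian outside a closed set whose $r$-neighborhood has volume at most $Ar$ for $r\le1$. Then for every fixed $k\ge1$ the bias is $O(N^{-1/d})$ and the variance is $O(1/N)$. For some such density, $\E\hI_N-I\le-cN^{-1/d}$ with $c>0$ for all large $N$.
\end{theorem}

So on this class the logarithms, the truncation and the condition $k>\max(d_x/d_y,d_y/d_x)$ of \cite{GOV} are unnecessary, but the exponent cannot be improved. The example has a jump of the likelihood ratio inside the product of the marginal supports.

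\section{Bias Cancellation}\label{sec:cancel}

In this section the reference measures are Lebesgue measures and the norms are maximum norms.

\bigskip\noindent
{\bf KSG versus 3KL.} The Kozachenko--Leonenko estimate of $H(Z)$ is $\hH(Z)=\psi(N)-\psi(k)+\frac1N\sum_i\log(2\rho_i)^d$. The estimates $\hH(X)$ and $\hH(Y)$ are defined in the same way from marginal $k$-NN distances, and $\hI_{\rm 3KL}=\hH(X)+\hH(Y)-\hH(Z)$. The bounds in \cite{GOV} are the same for KSG and 3KL, and it was suggested there that the gain from sharing the radius lies in the constants. In fact it changes the exponent.

\begin{theorem}\label{thm:3KL}
Let $f$ be a positive $\alpha$-H\"older density on $[0,1]^d$, with $1/2<\alpha\le1$. Then $I-\E\hI_{\rm 3KL}\asymp N^{-1/d}$, whereas $|I-\E\hI_N|=O(N^{-2\alpha/d})$.
\end{theorem}

\noindent
{\bf The leading constant.} Let $\ell=\log(f/(f_Xf_Y))$, so that $I=\E\,\ell(Z)$. The next result needs no second derivatives. The gradients in it exist $P$-almost everywhere by Rademacher's theorem.

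\begin{theorem}\label{thm:const}
Let $S=\R^d$ and $P\in\cP(1,\gamma,A)$ with $\gamma>2/d$. Then
\[
\lim_{N\to\infty}N^{2/d}(\E\hI_N-I)=\frac{\Gamma(k+2/d)}{24\,\Gamma(k)}\;\E\Big[f^{-2/d}\Big(\frac{d+2}{d}\,\nabla\ell\cdot\nabla\log f-|\nabla\ell|^2\Big)(Z)\Big].
\]
For a nondegenerate Gaussian law with $d\ge3$, joint covariance $\Sigma$ and marginal covariances $\Sigma_X,\Sigma_Y$, the limit is
\[
\frac{\pi\,\Gamma(k+2/d)}{6(d-2)\,\Gamma(k)}\Big(\frac d{d-2}\Big)^{d/2}(\det\Sigma)^{1/d}\big({\rm tr}\,\Sigma^{-1}-{\rm tr}\,\Sigma_X^{-1}-{\rm tr}\,\Sigma_Y^{-1}\big),
\]
which is positive unless $X$ and $Y$ are independent.
\end{theorem}

Thus for dependent Gaussians KSG has $\ell_2$ error $O(N^{-1/2})$ if and only if $d\le4$.

\bigskip\noindent
{\bf An extrapolated estimator.} It was proposed in \cite{GOV} to speed up KSG by an ensemble method, with the leading terms of the bias named as the missing ingredient. On the cube they have the following form, boundary effects included.

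\begin{theorem}\label{thm:exp}
Let $2\le p\le d$ be an integer, let $k\ge p$, and let $f$ be a positive $C^p$ density on $[0,1]^d$. There are constants $c_j=c_j(f,k)$ such that
\[
\E\hI_N=I+\sum_{j=2}^{p-1}c_jN^{-j/d}+O(N^{-p/d}).
\]
Let $a_1,\dots,a_p$ solve $\sum_la_l\,l^{-j/d}=\ind\{j=0\}$ for $0\le j<p$. Then $\widetilde I_N=\sum_{l=1}^pa_l\,\hI_{l\lfloor N/p\rfloor}$ has $\ell_2$ error $O(N^{-1/2}+N^{-p/d})$. This is the parametric rate when $p\ge d/2$.
\end{theorem}

Here $\hI_n$ is computed from the first $n$ samples. The weights solve a Vandermonde system and do not depend on $f$.

\section{Related Work}\label{sec:related}

The closest results are those of \cite{GOV,ZL}, compared with ours in Section~\ref{sec:compare}. The conditional binomial law of the marginal counts, from which our exact formula starts, appears in \cite{GOV}. Zhu et al.\ \cite{Zhu} used Taylor expansion to relate the bias to the size of the neighborhoods, and proposed weighted combinations of estimates. Their calculation is the nearest precursor of Theorem~\ref{thm:const}. Gorle and Weissman \cite{GW} find the nonvanishing limit of the bias for Gaussian channels whose noise shrinks with $N$, which is a different regime. They also prove a variance bound $O(\log^2N/N)$ by the Efron--Stein inequality. Our variance proof follows the same standard route \cite{BD,JGH} and uses a maximal inequality to avoid the logarithms.

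More is known about the Kozachenko--Leonenko estimator. Singh and P\'oczos \cite{SP} bound its bias by $O(N^{-\beta/d})$ for smoothness $\beta\le2$, under conditions on the boundary and on small values of the density. Jiao, Gao and Han \cite{JGH} show that it is nearly minimax over H\"older balls on the torus, using the Besicovitch maximal inequality. Delattre and Fournier \cite{DF} and Berrett, Samworth and Yuan \cite{BSY} expand its bias in powers of $N^{-2/d}$ for smooth densities. The extrapolation over sample sizes in Theorem~\ref{thm:exp} is the device used in \cite{DF}. Ensembles of kernel-type estimators are already known to reach the parametric rate for smooth densities \cite{SWH,MSH}; what is new in Theorem~\ref{thm:exp} is the expansion for KSG. The condition $\alpha\ge d/4$ that follows Theorem~\ref{thm:short} is the classical smoothness threshold for $\sqrt N$-estimation of integral functionals \cite{BM}.

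\section{Proof of Theorem~\ref{thm:bias} on the bias}\label{sec:pbias}

The letters $C,c$ denote positive constants that may change from line to line. We condition on $Z_1=z=(x,y)$, write $\E_z,\Pr_z$ for the conditional expectation and probability, and put $\rho=\rho_1$. Define
\begin{align*}
F(r)=F_z(r)&=P(B(z,r)), & F_X(r)&=P_X(B(x,r)),\\
G_X(r)&=\Pr(\|Y-y\|<\|X-x\|<r), & \Delta(z,r)&=\log\frac{F(r)}{F_X(r)F_Y(r)}-\ell(z),
\end{align*}
and define $F_Y,G_Y$ symmetrically. For $P$-almost every $z$ we have $\sigma(z)>0$, and by Assumption~\ref{as:geo}$(d)$ these functions are continuous and $F=G_X+G_Y$. We consider only such $z$. Then $F(\|Z-z\|)$ is uniform on $[0,1]$, so $F(\rho)$ has the ${\rm Beta}(k,N-k)$ density $b=b_k$. With $t=Nu$,
\begin{equation}\label{eq:beta}
b(u)=\frac{(N-1)!\,u^{k-1}(1-u)^{N-1-k}}{(k-1)!\,(N-1-k)!}\le CNt^{k-1}e^{-t}\le CNe^{-t/2},\qquad \Pr_z(\rho>r)\le Ce^{-NF(r)/2}.
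\end{equation}

Write $\sigma=\sigma(z)$, $m=m(z)$, $\delta=\delta(z)=\min(\delta(x),\delta(y))$, and
\[
M=Nm,\qquad w=(1+M)^{-1/d}.
\]
On $S\cap B(z,\sigma)$ each density is within a factor $e$ of its value at $z$. By Assumption~\ref{as:geo}$(a)$, for $0<r\le\sigma$ we have $F(r)\asymp f(z)r^d$ and $F_X(r)\asymp F_X(\sigma)(r/\sigma)^{d_x}$. Since $F_X(\sigma)\ge m$, it follows with $t=NF(r)$ that
\begin{equation}\label{eq:local}
m\asymp f(z)\sigma^d,\qquad r/\sigma\asymp(t/M)^{1/d},\qquad NF_X(r)\ge cM^{d_y/d}t^{d_x/d}.
\end{equation}
For such $r$ we also have $|\ell-\ell(z)|\le3(r/\sigma)^\alpha$ on $S\cap B(z,r)$. The ratio $F/(F_XF_Y)$ is the average of $e^\ell$ over this ball under $P_X\times P_Y$, so $|\Delta(z,r)|\le3$. For $r\ge\sigma$ the functions $F,F_X,F_Y$ take values in $[m,1]$. Hence
\begin{equation}\label{eq:crude}
|\Delta(z,r)|\le3+2\log(1/m)\quad\text{for all }r>0,\qquad \ell(z)\le3+\log(1/m).
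\end{equation}
Together with $\E e^{-\ell(Z)}\le1$ and Assumption~\ref{as:tail}, this gives $\E\,\ell(Z)^2\le C$. In particular $I$ is finite.

The proof rests on four lemmas. The first is the exact formula for the mean.

\begin{lemma}\label{lem:exact}
For $0\le u\le v\le1$ and $0\le j\le N-1-k$, let
\[
p_j(u,v)=\frac{(N-1)!\,u^{k-1}(v-u)^j(1-v)^{N-1-k-j}}{(k-1)!\,j!\,(N-1-k-j)!},\qquad K(u,v)=\sum_j\frac{p_j(u,v)}{k+j}.
\]
Define the signed measure $d\nu_X=(F/F_X)\,dF_X-dG_X$ and $R_X(z)=\int_0^\infty K(F,F_X)\,d\nu_X$, and define $R_Y$ symmetrically. For every $N\ge k+1$,
\[
\E_z\,\xi_1=\ell(z)+\E_z\,\Delta(z,\rho)-R_X(z)-R_Y(z).
\]
\end{lemma}

\begin{lemma}\label{lem:R}
$|R_X(z)|+|R_Y(z)|\le Cw^{1+\alpha}$.
\end{lemma}

\begin{lemma}\label{lem:sym}
Let $T(z)=\E_z[|\Delta(z,\rho)|\,\ind\{\rho>\sigma\}]$ and $\beta(z)=w^\alpha\exp\{-c(\delta/(w\sigma))^d\}$, for a small constant $c>0$. There are functions $D$ and $\Theta$ such that $\E\,\Delta(Z_1,\rho)=\E[D(Z)+\Theta(Z)]$ and
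\[
|D|\le Cw^{2\alpha}+T,\qquad|\Theta|\le C(w^{2\alpha}+\beta).
\]
\end{lemma}

\begin{lemma}\label{lem:bdry}
$\E\,\beta(Z)\le C\,\E\,w(Z)^{1+\alpha}$.
\end{lemma}

Since $w\le1$ and $\alpha\le1$, the four lemmas give
\begin{equation}\label{eq:master}
|\E\hI_N-I|\le C\,\E\,w^{2\alpha}+\E\,T.
\end{equation}
Assumption~\ref{as:tail} says that $\Pr(M\le t)\le A(t/N)^\gamma$. Hence, for $q>0$,
\begin{equation}\label{eq:mom}
\E(1+M)^{-q}\le N^{-q}+qAN^{-\gamma}\int_0^N\frac{t^\gamma\,dt}{(1+t)^{q+1}}\le C\big(N^{-q}+N^{-\gamma}(1+\ind\{q=\gamma\}\log N)\big).
\end{equation}
The same tail bound gives $\E e^{-M/2}\le CN^{-\gamma}$ and $\E\log^+(1/M)\le CN^{-\gamma}$. By \eqref{eq:beta} and \eqref{eq:crude},
\begin{equation}\label{eq:T}
T\le C(1+\log(1/m))e^{-M/2}\le C(1+\log N)e^{-M/2}+C\log^+(1/M).
\end{equation}
So $\E T\le CN^{-\gamma}\log N$, and \eqref{eq:mom} with $q=2\alpha/d$ completes the proof.

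\subsection{Proof of Lemma~\ref{lem:exact}}

The $k$-th neighbor of $z$ has law $b(F(\|z'-z\|))P(dz')$. Condition on it, and put $u=F(\rho)$ and $v=F_X(\rho)$. The $N-1-k$ more distant samples are i.i.d.\ from $P$ conditioned on the complement of $B(z,\rho)$. The number of them counted in $n_{x,1}$ is therefore
\begin{equation}\label{eq:J}
J\sim{\rm Bin}\Big(N-1-k,\ \frac{v-u}{1-u}\Big),\qquad\text{and}\qquad b(u)\,\Pr(J=j)=p_j(u,v).
\end{equation}
If the distance to the $k$-th neighbor is attained in the $X$ coordinate, then $n_{x,1}+1=k+J$. Otherwise $n_{x,1}+1=k+J+1$. Since $\psi(n+1)-\psi(n)=1/n$,
\begin{equation}\label{eq:psi}
\E_z\psi(n_{x,1}+1)=\psi(N)+\E_z\log F_X(\rho)+\int a(F,F_X)\,dF-\int K(F,F_X)\,dG_X,
\end{equation}
where $a(u,v)=\sum_jp_j(u,v)\psi(k+j+1)-b(u)(\psi(N)+\log v)$.

We claim that $a\,du-(uK/v)\,dv$ is an exact differential. Let $q_j$ be the polynomial $jp_j/(v-u)$, with $q_0=q_{N-k}=0$. Differentiation gives
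\[
\partial_vp_j=q_j-q_{j+1},\qquad\partial_u(up_j)=kp_j-uq_j=(k+j)p_j-vq_j.
\]
Summing by parts in the first identity, and using $\sum_jp_j=b$ in the second, we get
\[
\partial_va=\sum_j\frac{q_j}{k+j}-\frac bv,\qquad\partial_u(uK)=b-v\sum_j\frac{q_j}{k+j}=-v\,\partial_va .
\]
So $\Psi(u,v)=\int_0^ua(s,v)\,ds$ satisfies $\partial_u\Psi=a$ and $\partial_v\Psi=-uK/v$, which proves the claim.

At $v=1$ only the term $j=N-1-k$ survives. Thus $a(\cdot,1)=0$ and $\Psi(1,1)=0$. Also $|\Psi(u,v)|\le C_Nu(1+|\log v|)$, which tends to $0$ as $u\le v\to0$. The path $(F,F_X)$ is continuous and monotone and runs from $(0,0)$ to $(1,1)$. The chain rule along it gives
\[
\int a(F,F_X)\,dF=\int K(F,F_X)\,\frac F{F_X}\,dF_X .
\]
Both integrals converge absolutely because $F\le F_X\le1$. Hence \eqref{eq:psi} becomes $\E_z\psi(n_{x,1}+1)=\psi(N)+\E_z\log F_X(\rho)+R_X(z)$. Insert this and its analogue for $Y$ into \eqref{eq:KSG}, and use $\E_z\log F(\rho)=\psi(k)-\psi(N)$.

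\subsection{Proof of Lemma~\ref{lem:R}}\label{sec:pR}

Let $J$ be as in \eqref{eq:J}, with mean $\lambda$, and let $t=Nu$. Then $Nv-t-(k+1)\le\lambda\le Nv$. A binomial variable satisfies $\E(1+J)^{-1}\le\min(1,1/\lambda)$. Therefore
\begin{equation}\label{eq:lambda}
\E\frac1{1+J}\le\frac2{1+\lambda},\qquad\lambda\le Nv,\qquad1+Nv\le C(1+t)(1+\lambda).
\end{equation}
Now $K=b(u)\,\E(k+J)^{-1}$ and $u/v\le(1+t)/(1+Nv)$. With \eqref{eq:beta} this yields
\begin{equation}\label{eq:K}
K(u,v)\le\frac{CNe^{-t/2}}{1+Nv},\qquad\frac uv\,K(u,v)\le\frac{CNe^{-t/2}}{(1+Nv)^2}.
\end{equation}
Integrate the first bound against $dG_X\le dF$ and the second against $dF_X$. For every $r_0\ge0$ we obtain
\begin{equation}\label{eq:Rtail}
\int_{r_0}^\infty K(F,F_X)\,d|\nu_X|\le Ce^{-NF(r_0)/2}.
\end{equation}
With $r_0=0$ this proves the lemma when $M<1$. Now let $M\ge1$.

For $r<\sigma$, both $F/F_X$ and the density $dG_X/dF_X$ lie between the two numbers $F_Y(r)\exp\{\ell(z)\pm3(r/\sigma)^\alpha\}$. This is because $dP=e^\ell\,d(P_X\times P_Y)$. Consequently
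\begin{equation}\label{eq:nu}
d|\nu_X|\le C(r/\sigma)^\alpha\,dG_X\le C(r/\sigma)^\alpha\,dF\qquad\text{on }(0,\sigma).
\end{equation}
By \eqref{eq:local}, \eqref{eq:K} and \eqref{eq:Rtail},
\[
|R_X(z)|\le C\int_0^\infty\Big(\frac tM\Big)^{\alpha/d}M^{-d_y/d}\,t^{-d_x/d}e^{-t/2}\,dt+Ce^{-M/2}\le Cw^{\alpha+d_y}\le Cw^{1+\alpha}.
\]
The bound for $R_Y$ is symmetric.

If the counts are non-strict, the last integral in \eqref{eq:psi} is absent. The calculation above, without the factor $(t/M)^{\alpha/d}$, bounds that integral by $Cw^{d_y}$. With \eqref{eq:mom} and $\psi(N)=\log N+O(1/N)$, this proves the remark after Theorem~\ref{thm:var}.

\subsection{Proof of Lemma~\ref{lem:sym}}

Let $\theta(z,z')$ be $\ell(z')-\ell(z)$ clipped to $[-3,3]$. It is antisymmetric in $(z,z')$. Put
\[
\Lambda(z,r)=\frac1{F_z(r)}\int_{B(z,r)}\theta(z,z')\,P(dz'),\qquad D(z)=\E_z[\Delta(z,\rho)-\Lambda(z,\rho)].
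\]

{\em The term $D$.} Let $r\le\sigma$, let $Z'$ have law $P(\,\cdot\mid B(z,r))$, and let $W=\ell(Z')-\ell(z)$. Then $|W|\le3(r/\sigma)^\alpha$, so there is no clipping. We have $\Lambda=\E W$ and $\Delta=-\log\E e^{-W}$. By Taylor's theorem,
\begin{equation}\label{eq:cum}
\Delta(z,r)-\Lambda(z,r)=-\tfrac12\Var[W]+O\big((r/\sigma)^{3\alpha}\big)=O\big((r/\sigma)^{2\alpha}\big).
\end{equation}
If $M\ge1$, then \eqref{eq:beta} and \eqref{eq:local} give
\[
|D|\le C\int_0^\infty(t/M)^{2\alpha/d}e^{-t/2}\,dt+3\Pr_z(\rho>\sigma)+T\le Cw^{2\alpha}+T .
\]
If $M<1$, the trivial bound $|D|\le6+T$ suffices.

{\em The term $\Theta$.} Let $\Phi(u)=\int_u^1b(s)\,ds/s$. Then $\E_z[\ind\{\rho>r\}/F(\rho)]=\Phi(F(r))$, and $\int_u^1\Phi\le\int_u^1b$. Writing $r=\|z-z'\|$, we have the absolutely convergent integral
\[
\E\,\Lambda(Z_1,\rho)=\iint\theta(z,z')\,\Phi(F_z(r))\,P(dz')P(dz).
\]
The function $\min\{\Phi(F_z(r)),\Phi(F_{z'}(r))\}$ is symmetric in $(z,z')$, so its integral against $\theta$ is zero. Subtracting it gives $\E\,\Lambda(Z_1,\rho)=\E\,\Theta(Z)$, where
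\begin{equation}\label{eq:Theta}
\Theta(z)=\int\theta(z,z')\,\big[\Phi(F_z(r))-\Phi(F_{z'}(r))\big]^+\,P(dz').
\end{equation}
Since $|\Theta|\le3\int_0^1\Phi\le3$, we may assume $M\ge1$. The region $r\ge\sigma/2$ contributes at most $3\int_{F(\sigma/2)}^1\Phi\le Ce^{-cM}$.

For $r<\sigma/2$, both $B(z,r)$ and $B(z',r)$ lie in $B(z,2r)\subset B(z,\sigma)$. By \eqref{eq:sigma} and Assumption~\ref{as:geo}$(a),(b)$, and because $r\le(r/\sigma)^\alpha$,
\[
\log\frac{F_{z'}(r)}{F_z(r)}\le3(r/\sigma)^\alpha+\log\frac{\mu(B(z',r))}{\mu(B(z,r))}\le C\big((r/\sigma)^\alpha+\ind\{r>\delta\}\big).
\]
By \eqref{eq:beta}, $[\Phi(u)-\Phi(u')]^+\le CNe^{-Nu/2}\log^+(u'/u)$. Using \eqref{eq:local}, the region $r<\sigma/2$ thus contributes at most
\[
C\int_0^\infty\Big(\frac tM\Big)^{\alpha/d}\Big[\Big(\frac tM\Big)^{\alpha/d}+\ind\{t\ge c'M(\delta/\sigma)^d\}\Big]e^{-t/2}\,dt\le C(w^{2\alpha}+\beta).
\]

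\subsection{Proof of Lemma~\ref{lem:bdry}}

We average $\beta$ over balls of regularity. It follows from the definition that $\sigma$ is $1$-Lipschitz on $S$. Suppose $z,z'\in S$ and $\|z-z'\|<\sigma(z)/4$, and mark quantities at $z'$ with a prime. Then $\frac34\sigma\le\sigma'\le\frac54\sigma$, so $z\in B(z',\sigma')$. Also $f(z')\asymp f(z)$, so \eqref{eq:local} gives $m'\asymp m$, $w'\asymp w$ and $f(z)/m\asymp(\sigma')^{-d}$. Since $P(B(z,\sigma/4))\ge cm$,
\begin{align*}
\E\,\beta&\le C\iint\frac{\beta(z)}{m(z)}\,\ind\{\|z-z'\|<\sigma(z)/4\}\,P(dz)P(dz')\\
&\le C\int\frac{(w')^\alpha}{(\sigma')^d}\int_{B(z',\sigma')}\exp\Big\{-c\Big(\frac{\delta(z)}{w'\sigma'}\Big)^d\Big\}\,\mu(dz)\,P(dz').
\end{align*}
By Assumption~\ref{as:geo}$(a),(c)$, we have $\mu\{z\in B(z',\sigma'):\delta(z)\le r\}\le Cr(\sigma')^{d-1}$ for all $r>0$. Integrating over level sets, the inner integral is at most $Cw'(\sigma')^d$. This proves the lemma.

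\section{Proof of Theorem~\ref{thm:var} on the variance}

We first show that $\E\xi_1^2\le C$. With $t=NF(\rho)$ and $e_X=\psi(n_{x,1}+1)-\log(NF_X(\rho))$, and $e_Y$ defined likewise,
\[
\xi_1=\ell(Z_1)+\Delta(Z_1,\rho)-\log t-e_X-e_Y+O(1).
\]
The first three terms have bounded second moments, by \eqref{eq:crude}, the sentence after it, and \eqref{eq:beta}. In the notation of \eqref{eq:lambda},
\[
e_X=\log\frac{1+J}{1+\lambda}+\log\frac{1+\lambda}{Nv}+O(1).
\]
Since $\log^2s\le s+1/s$, the first term has conditional second moment at most $3$. In the second term, $c/(1+t)\le(1+\lambda)/(Nv)\le1+1/t$. Hence $\E e_X^2\le C$, and so $\E\xi_1^2\le C$. The same bound holds for the local estimates $\xi_i^+$ defined with $k+1$ in place of $k$.

Let $V=\sum_i\xi_i$ and $V_j=\sum_{i\ne j}\xi_i^{(j)}$, where $\xi_i^{(j)}$ is computed without $Z_j$ but keeps the constant $\psi(N)$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var[V]\le\sum_j\E(V-V_j)^2$.

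Let $\mathcal N_j$ be the set of $i$ such that $Z_j$ is one of the $k$ nearest neighbors of $Z_i$. Stone's cone argument \cite{Stone} gives $|\mathcal N_j|\le Ck$. Indeed, cover the unit sphere by finitely many sets of diameter less than one. Two vectors in the cone over one such set, with $0<\|u\|\le\|v\|$, satisfy $\|v-u\|<\|v\|$. So each of these cones, placed at $Z_j$, contains at most $k$ points $Z_i$ with $i\in\mathcal N_j$.

If $i\in\mathcal N_j$, deleting $Z_j$ changes the radius to the $(k+1)$-NN distance, and the counts to those of $\xi_i^+$ minus one. Hence $|\xi_i^{(j)}-\xi_i^+|\le3$. For all other $i\ne j$ the radius is unchanged, and each count drops by at most one. Therefore
\[
|V-V_j|\le|\xi_j|+\sum_{i\in\mathcal N_j}(|\xi_i|+|\xi_i^+|+3)+2W_{x,j}+2W_{y,j},\qquad W_{x,j}=\sum_i\frac{\ind\{X_j\in B(X_i,\rho_i)\}}{n_{x,i}+1}.
\]

For any Radon measure on a finite-dimensional normed space, the centered maximal operator $\mathcal M$ is bounded on $L^2$, with a constant that depends only on the dimension. This follows from the Besicovitch covering theorem; see \cite[Theorem 2.19]{Mattila}, and \cite{FL} for general norms. Apply it to the counting measure on $\{X_1,\dots,X_N\}$. The ball $B(X_i,\rho_i)$ has measure $n_{x,i}+1$, so for every $g\ge0$,
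\[
\sum_jg(X_j)W_{x,j}\le\sum_i\mathcal Mg(X_i)\le C\sqrt N\Big(\sum_jg(X_j)^2\Big)^{1/2}.
\]
Taking $g(X_j)=W_{x,j}$ gives $\sum_jW_{x,j}^2\le CN$, and the same holds for $Y$. Each $i$ belongs to exactly $k$ of the sets $\mathcal N_j$. Thus $\sum_j(V-V_j)^2\le C\sum_i(1+\xi_i^2+(\xi_i^+)^2)$, and $\Var[V]\le CN$.

\section{Proof of Theorem~\ref{thm:lower} on the lower bound}

The upper bounds are Theorems~\ref{thm:bias} and~\ref{thm:var}. For the lower bounds we use two constructions, both for $A$ and $N$ sufficiently large.

\begin{lemma}\label{lem:osc}
Some $P\in\cP(\alpha,\gamma,A)$ has $I-\E\hI_N\ge cN^{-2\alpha/d}$.
\end{lemma}

\begin{lemma}\label{lem:blocks}
If $\gamma<1$, some $P\in\cP(\alpha,\gamma,A)$ has $I-\E\hI_N\ge cN^{-\gamma}\log N$.
\end{lemma}

If $\gamma\ge1$, then $N^{-\gamma}\log N=o(N^{-1/2})$. In that case also $N^{-\gamma}\log N=o(N^{-2\alpha/d})$, unless $(d,\alpha,\gamma)=(2,1,1)$. It remains to obtain the term $N^{-1/2}$. Consider the densities $1+\eps\sin(2\pi x_1)\sin(2\pi y_1)$ with $\eps=1/4$ and $\eps=1/4+N^{-1/2}$. They belong to the class, and their Kullback--Leibler divergence is $O(1/N)$. Their marginals are uniform, so $I=\int f\log f$, which has positive derivative in $\eps$ at $1/4$. Le Cam's two-point bound \cite[Theorem 2.2]{Tsy} shows that every estimator has $\ell_2$ error at least $cN^{-1/2}$ under one of them.

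\subsection{Proof of Lemma~\ref{lem:osc}}

We place the dependence at a scale just below the $k$-NN distance. Let $\kappa\ge1$ be a large constant; the constants $C$ and $O(\cdot)$ below do not depend on it. Put
\[
q=\lceil\kappa N^{1/d}\rceil,\qquad\eps=\kappa N^{-\alpha/d},\qquad\phi(z)=\sin(2\pi qx_1)\sin(2\pi qy_1),\qquad f=1+\eps\phi,
\]
with $N$ so large that $\eps\le1/4$. The marginals are uniform, and $I=\eps^2/8+O(\eps^3)$. The $\alpha$-H\"older constant of $\log f$ is at most $C\eps q^\alpha\le C\kappa^{1+\alpha}$. So $m$ is bounded below uniformly in $N$, and $P$ belongs to the class for large $A$.

As in \eqref{eq:nu}, $d|\nu_X|\le C\eps\,dF$. For $r\le1$ we have $F_X(r)\ge r^{d_x}\ge cF(r)^{d_x/d}$. So \eqref{eq:K} gives $|R_X|\le C\eps N^{-d_y/d}\le C\eps^2/\kappa$, and likewise for $R_Y$.

Let $V(r)=\mu(B(z,r))$ and $W(r)=\int_{B(z,r)}\phi\,d\mu$. Then $F=V+\eps W$ and $F_XF_Y=V$. The variable $U=F(\rho)$ is ${\rm Beta}(k,N-k)$ and independent of $Z_1$. Define $\rho_0$ by $V(\rho_0)=U$, and let $\zeta(z,U)=W(\rho_0)/U\in[-1,1]$. Since $|\phi|\le1$,
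\[
|W(\rho)-W(\rho_0)|\le|V(\rho)-V(\rho_0)|=\eps|W(\rho)|.
\]
Hence $W(\rho)/U=\zeta+O(\eps|\zeta|)$, and
\[
\log\frac{F(\rho)}{V(\rho)}=-\log\Big(1-\frac{\eps W(\rho)}U\Big)=\eps\zeta+O(\eps^2|\zeta|).
\]
The function $\zeta(z,U)$ is odd under $x_1\mapsto1-x_1$, so its Lebesgue integral in $z$ is zero. Integrating the last display against $(1+\eps\phi)\,dz$ therefore gives $O(\eps^2\sup_z|\zeta(z,U)|)$.

Finally, $\zeta$ is the mean of $\phi$ over a box whose sides have length at least $\rho_0\ge U^{1/d}/2$. So $|\zeta|\le Cq^{-1}U^{-1/d}$, and this has expectation at most $Cq^{-1}N^{1/d}\le C/\kappa$. Lemma~\ref{lem:exact} now gives $|\E\hI_N|\le C\eps^2/\kappa$. For $\kappa$ large, $I-\E\hI_N\ge\eps^2/16$ for all large $N$.

\subsection{Proof of Lemma~\ref{lem:blocks}}

Choose an integer $n\ge\gamma d/(1-\gamma)$, and let $g$ be the density on $[0,1]^d$ proportional to $\prod_iz_i^n(1-z_i)^n$. Let $L=\lfloor N^{1-\gamma}\rfloor$. For $0\le j\le L$, block $j$ is the translate of $g$ by $3j$ in the coordinate $x_1$ and by $3(L+1)j$ in the coordinate $y_1$. Mix the blocks with weights $\pi_j=1/N$ for $j\ge1$ and $\pi_0=1-L/N$. Then $I=\sum_j\pi_j\log(1/\pi_j)$.

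We obtain $P$ by shrinking this mixture into the unit cube by a common factor. This changes neither $I$ nor $\hI_N$, and it preserves \eqref{eq:sigma} with the radius shrunk by the same factor. So we compute before shrinking.

For $z$ in block $j$, let $\tau_i$ be the distance from $z_i$ to the ends of its interval. A radius $c\min_i\tau_i$ satisfies \eqref{eq:sigma}, so $m(z)\ge c\pi_j\prod_i\tau_i^{n+d}$. Since $n\ge\gamma(n+d)$,
\[
\E\,m(Z)^{-\gamma}\le C\sum_j\pi_j^{1-\gamma}\le C(1+LN^{\gamma-1})\le2C.
\]
Thus $P$ belongs to the class for large $A$.

Suppose that $Z_1$ lies in block $j$, and that this block contains $N_j$ samples. The $Y$-distance between two different blocks exceeds every $X$-distance. If $N_j\le k$, it follows that $n_{x,1}=N-1$ and $n_{y,1}=k-1$, so $\xi_1=0$. If $N_j>k$, the radius and both counts involve only block $j$. Within a block the law is a product, so $F=F_XF_Y$ and $\nu_X=\nu_Y=0$. Lemma~\ref{lem:exact} with sample size $N_j$ then shows that $\xi_1$ has conditional mean $\psi(N)-\psi(N_j)$. Hence
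\[
\E\hI_N=\sum_j\pi_jE_j,\qquad E_j=\E\big[(\psi(N)-\psi(N_j))\,\ind\{N_j>k\}\big],\qquad N_j-1\sim{\rm Bin}(N-1,\pi_j).
\]
The formula $\psi(i+1)-\psi(1)=\int_0^1(1-(1-s)^i)\,ds/s$ gives
\[
E_0\le\E[\psi(N)-\psi(N_0)]=\int_{\pi_0}^1\frac{1-(1-s)^{N-1}}s\,ds\le\log\frac1{\pi_0}.
\]
For $j\ge1$ we have $\Pr(N_j=1)\ge1/e$ and $\psi(N)-\psi(2)\le\log N$, so $E_j\le(1-1/e)\log N$. Therefore $I-\E\hI_N\ge L\log N/(eN)$.

\section{Proof of Theorem~\ref{thm:GOV} on piecewise smooth densities}

{\em Upper bound.} Take $S=\R^d$ and $\alpha=1$, and consider only points $z$ where the three densities are positive. Let $\tau$ be the minimum of $1$ and the distances from $z,x,y$ to the three exceptional sets. On $B(z,\tau)$ the densities are continuous, hence at least $1/A$. On $B(z,\tau/2)$ their gradients are at most $C/\tau$, by Taylor's theorem. So $\sigma\ge c\tau$.

It follows that, for $r$ in any bounded range, the $r$-neighborhood of the set of such points with $\sigma\le r$ has volume at most $Cr$. This set therefore has probability at most $Cr$, and it is covered by $Cr^{1-d}$ sets of diameter at most $r$. Since $m\asymp\sigma^d$, Assumption~\ref{as:tail} holds with $\gamma=1/d$. This gives the variance bound, and $\E w^2\le CN^{-1/d}$ by \eqref{eq:mom}.

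By \eqref{eq:master} it remains to bound $\E T$. For $r>\sigma$ we have $c(\sigma/r)^d\le F/(F_XF_Y)\le A^3$, so $|\Delta(z,r)|\le C+d\log(r/\sigma)$. A set of diameter at most $r$ contains at most $k$ samples with $\rho_i>r$. By exchangeability, $\Pr(\sigma(Z_1)\le r<\rho)\le C\min(r,r^{1-d}/N)$. This holds for all $r$, because $\rho$ is at most the diameter of the support. Hence
\[
\E T\le C\,\E e^{-M/2}+d\int_0^\infty\Pr(\sigma(Z_1)\le r<\rho)\,\frac{dr}r\le CN^{-1/d}.
\]

{\em Lower bound.} Let $f=2$ on $\{z\in[0,1]^d:(x_1-\frac12)(y_1-\frac12)>0\}$ and $f=0$ elsewhere. The marginals are uniform, and $\Delta\le0$. Consider the event that $|x_1-\frac12|\le N^{-1/d}/2$ and $N^{-1/d}\le\rho\le\frac14\le|y_1-\frac12|$. It has probability at least $cN^{-1/d}$. On it, $f$ vanishes on at least a quarter of $B(z,\rho)\cap[0,1]^d$, so $\Delta\le\log(3/4)$. Thus $\E\,\Delta(Z_1,\rho)\le-cN^{-1/d}$.

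The measure $\nu_X$ vanishes for $r<\min(|x_1-\frac12|,|y_1-\frac12|)$ and for $r>1$. Elsewhere $d|\nu_X|\le2F_Y\,dF_X\le Cr^{d-1}dr$, and \eqref{eq:K} gives $K\le Cr^{-d_x}e^{-cNr^d}$. The minimum above is at most $r$ with probability at most $Cr$. Hence $\E|R_X|\le C\int_0^1r^{d_y}e^{-cNr^d}dr=O(N^{-2/d})$, and the same holds for $R_Y$. Lemma~\ref{lem:exact} completes the proof.

\section{Proof of Theorem~\ref{thm:3KL} on the 3KL estimator}

The statement about KSG is Theorem~\ref{thm:short}. Let $\mu$ be Lebesgue measure on the cube. Since $\E\log F(\rho)=\psi(k)-\psi(N)$,
\[
\E\hH(Z)-H(Z)=\E\log\frac{(2\rho)^d}{\mu(B(Z_1,\rho))}-\E\log\frac{F(\rho)}{f(Z_1)\,\mu(B(Z_1,\rho))}.
\]
The last expectation is $\E\,\Delta(Z_1,\rho)$ with $(\mu,\log f)$ in place of $(P_X\times P_Y,\ell)$. The proofs of Lemmas~\ref{lem:sym} and~\ref{lem:bdry} apply unchanged to this pair, and they do not use the product structure. Here $m\ge c$ and $|\Delta|\le C$, so this expectation is $O(N^{-2\alpha/d})=o(N^{-1/d})$.

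The logarithm in the first expectation lies in $[0,d\log2]$. It vanishes when $\rho\le\delta(Z_1)$, and it is at least $\log(4/3)$ when $\rho\ge2\delta(Z_1)$. By \eqref{eq:beta}, $\Pr(\rho>\delta)\le C\,\E e^{-cN\delta^d}\le CN^{-1/d}$. Also $\Pr(\rho\ge N^{-1/d}\ge2\delta)\ge cN^{-1/d}$. Hence $\E\hH(Z)-H(Z)\asymp N^{-1/d}$.

The same argument in the marginal cubes shows that $\hH(X)$ and $\hH(Y)$ have biases $O(N^{-1/d_x})$ and $O(N^{-1/d_y})$. Both are $o(N^{-1/d})$, and the theorem follows.

\section{Proof of Theorem~\ref{thm:const} on the leading constant}

By Lemmas~\ref{lem:exact} and~\ref{lem:sym}, the bias is $\E[(D+\Theta-R_X-R_Y)(Z)]$. There is no boundary, so $\beta=0$. By Lemmas~\ref{lem:R} and~\ref{lem:sym} and by \eqref{eq:T}, the integrand times $N^{2/d}$ is at most $Cm^{-2/d}(1+\log(1/m))$ in absolute value. This is integrable because $\gamma>2/d$. So it suffices to find the limit at a fixed $z$ where $\sigma>0$ and the three densities are differentiable.

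Radii $r\ge\sigma/2$ contribute exponentially little. For smaller radii we substitute $t=NF(r)$. For fixed $t$,
\[
b(t/N)/N\to t^{k-1}e^{-t}/\Gamma(k),\qquad N^{2/d}r^2\to\tfrac14(t/f(z))^{2/d}.
\]
The integrands displayed in the proofs of Lemmas~\ref{lem:R} and~\ref{lem:sym} justify dominated convergence in $t$. Put $\eta=\Gamma(k+2/d)f(z)^{-2/d}/(4\Gamma(k))$, the integral of the product of these two limits.

{\em The term $D$.} In \eqref{eq:cum}, $(Z'-z)/r$ is asymptotically uniform on $[-1,1]^d$. So $\Var[W]=\frac13|\nabla\ell|^2r^2+o(r^2)$, and $N^{2/d}D\to-\frac16\eta|\nabla\ell|^2$.

{\em The term $\Theta$.} In \eqref{eq:Theta} write $z'=z+rv$ with $\|v\|=1$. Then $P(dz')=(1+o(1))\,dF(r)\,\varsigma(dv)$, where $\varsigma$ is the uniform law on the surface of $[-1,1]^d$. Uniformly in $v$,
\[
\theta(z,z')=r\,\nabla\ell\cdot v+o(r),\qquad\log\frac{F_{z'}(r)}{F_z(r)}=r\,\nabla\log f\cdot v+o(r).
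\]
For fixed $t$, the positive part in \eqref{eq:Theta} is therefore $b(t/N)\,\big(r(\nabla\log f\cdot v)^++o(r)\big)$. The law $\varsigma$ is symmetric, and its covariance is $\frac{d+2}{3d}$ times the identity. Hence
\[
N^{2/d}\Theta\to\eta\int(\nabla\ell\cdot v)(\nabla\log f\cdot v)^+\,\varsigma(dv)=\frac{d+2}{6d}\,\eta\,\nabla\ell\cdot\nabla\log f .
\]

{\em The terms $R_X,R_Y$.} The quantities $F$, $F_X$, $F_X'$ and $G_X'$ are integrals of $f$ or $f_X$ over sets that are symmetric about $z$ or $x$. The linear Taylor terms cancel, so up to factors $1+o(r)$ they equal
\[
f(z)(2r)^d,\qquad f_X(x)(2r)^{d_x},\qquad2d_xf_X(x)(2r)^{d_x-1},\qquad2d_xf(z)(2r)^{d-1}.
\]
So \eqref{eq:nu} improves to $d|\nu_X|=o(r)\,dF$, and $N^{2/d}R_X\to0$. The same holds for $R_Y$. Adding the terms gives the first formula.

{\em The Gaussian case.} By Section~\ref{sec:compare}, the hypothesis holds when $d\ge3$. Take the mean to be zero, and let $\Sigma_0={\rm diag}(\Sigma_X,\Sigma_Y)$ and $\Omega=\Sigma^{-1}-\Sigma_0^{-1}$. Then $\nabla\log f=-\Sigma^{-1}z$ and $\nabla\ell=-\Omega z$. With $s=d/(d-2)$, the function $f^{1-2/d}$ is $2\pi s^{d/2}(\det\Sigma)^{1/d}$ times the $\mathcal N(0,s\Sigma)$ density. Under that law, $\nabla\ell\cdot\nabla\log f$ has mean $s\,{\rm tr}\,\Omega$. So does $|\nabla\ell|^2$, because ${\rm tr}(\Sigma_0^{-1}\Sigma\Sigma_0^{-1})={\rm tr}\,\Sigma_0^{-1}$. This gives the second formula. By the Schur complement formula, ${\rm tr}\,\Omega>0$ unless the cross-covariance is zero.

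\section{Proof of Theorem~\ref{thm:exp} on the expansion}\label{sec:pexp}

Fix a small $r_0>0$. By \eqref{eq:beta} and \eqref{eq:Rtail}, radii $r>r_0$ contribute $O(e^{-cN})$ to the formula of Lemma~\ref{lem:exact}.

We first expand the kernel $K$. Show the dependence on $k$ by a subscript, and let $\omega=u/(v-u)$. For $k\ge2$ the definition gives $p_{k,j}=\omega\frac{j+1}{k-1}\,p_{k-1,j+1}$. Therefore
\[
K_k=\frac{\omega}{k-1}\sum_i\frac{i\,p_{k-1,i}}{k-1+i}=\omega\Big(\frac{b_{k-1}}{k-1}-K_{k-1}\Big).
\]
Since $k\ge p$, we can iterate this $p-1$ times. Using $0\le K_i\le b_i$, we get
\[
K_k=\sum_{l=1}^{p-1}(-1)^{l-1}\frac{\omega^l\,b_{k-l}}{k-l}+O(\omega^{p-1}b_{k-p+1}).
\]
Along the path $(F,F_X)$ we have $\omega=O(r)$, and $d\nu_X/dF=O(r)$ by \eqref{eq:nu}. Since $F(r)\asymp r^d$, the remainder contributes $O(N^{-p/d})$ to $R_X$. So up to $O(N^{-p/d})$, the mean $\E\hI_N$ is a fixed linear combination of integrals
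\begin{equation}\label{eq:int}
\int_0^{r_0}\!\!\int_{[0,1]^d}h(z,r)\,b_i(F_z(r))\,F_z'(r)\,f(z)\,dz\,dr,\qquad1\le i\le k.
\end{equation}
Here $h$ is $\log(F/(F_XF_Y))$, or $\omega^l(FF_X'/F_X-G_X')/F'$, or the analogue of the latter for $Y$. Primes denote derivatives in $r$ at fixed $z$.

For fixed $r$, split each coordinate range into $[0,r]$, $[r,1-r]$ and $[1-r,1]$. Parametrize these pieces by $z_j=r\zeta_j$, $z_j=r+(1-2r)\zeta_j$ and $z_j=1-r\zeta_j$, with $\zeta_j\in[0,1]$. On each of the $3^d$ cells, the Jacobian and the corners of the box $B(z,r)\cap[0,1]^d$ are polynomials in $(\zeta,r)$. The sides of the box have length $2r$ or $(1+\zeta_j)r$. Now $F$ and $F_X$ are integrals of $f$ and $f_X$ over boxes, and $F'$, $G_X'$, $F_X'$ are integrals over the faces that move with $r$. Hence
\[
F/r^d,\qquad F'/r^{d-1},\qquad G_X'/r^{d-1},\qquad F_X/r^{d_x},\qquad F_X'/r^{d_x-1}
\]
and their analogues for $Y$ are positive $C^p$ functions of $(\zeta,r)\in[0,1]^d\times[0,r_0]$. It follows that $h$ is $C^p$ there when $r_0$ is small.

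For fixed $\zeta$, substitute $s=F^{1/d}=r\chi(\zeta,r)$, where $\chi$ is positive and $C^p$. For small $r_0$ this is a $C^p$ change of variable. Its derivative $\chi+r\,\partial_r\chi$ is positive and equals a polynomial in $r$ of degree less than $p$, plus $O(r^p)$. The contribution of one cell to \eqref{eq:int} is therefore
\[
\int_{[0,1]^d}\int_0^{s_0(\zeta)}\Big(\sum_{j=0}^{p-1}e_j(\zeta)s^j+O(s^p)\Big)\,b_i(s^d)\,s^{d-1}\,ds\,d\zeta ,
\]
where $s_0\ge c$, the $e_j$ are bounded and independent of $N$, and the remainder is uniform. Extending the inner integral to $1$ costs $O(e^{-cN})$. Moreover,
\[
d\int_0^1s^{j}\,b_i(s^d)\,s^{d-1}\,ds=\frac{\Gamma(i+j/d)\,\Gamma(N)}{\Gamma(i)\,\Gamma(N+j/d)}=\frac{\Gamma(i+j/d)}{\Gamma(i)}\,N^{-j/d}+O(1/N).
\]
Since $p\le d$, we obtain $\E\hI_N=\sum_{j<p}c_jN^{-j/d}+O(N^{-p/d})$. Theorem~\ref{thm:short} forces $c_0=I$ and $c_1=0$.

In $\E\widetilde I_N$, the weights $a_l$ cancel the terms with $1\le j<p$. By Theorem~\ref{thm:var} and the triangle inequality, $\widetilde I_N$ has standard deviation $O(N^{-1/2})$. This completes the proof.

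\end{document}
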